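# On the Size of the Weights in Universal Approximation of Infinite Dimensional Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two layer neural networks approximate every continuous operator between spaces of continuous functions, uniformly on compact sets. Guss and Salakhutdinov, who proved this and bounded the number of input units required, asked whether regular operators can be approximated with regular weights.

We determine how fast the $L_1$ norm of the weights must grow as the error $\epsilon$ tends to zero. For Lipschitz inputs on a domain of box dimension $D\ge2$, the worst case over holomorphic operators is $\epsilon^{-(D/2-1)+o(1)}$. For polynomial operators of degree $m$, the exponent is multiplied by $1-1/m$. The lower bounds hold at every fixed depth, for unlimited width and every Lipschitz activation, and two ReLU layers attain them. For $D<2$ the weights stay bounded. For general symmetric convex input sets with dense span, we nearly characterize bounded weights by containment in a ball of a reproducing kernel Hilbert space.

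## 1 Introduction

Let $E\subset C(K)$ be compact, and suppose that an operator $F:E\to C(K')$ is to be approximated by a network whose layers are integral operators. Guss and Salakhutdinov (2019) show that two layers reach any accuracy $\epsilon$. They also show that a finite network suffices if its input units sample a fine enough cover of $K$. Neither result controls the weights, and their first open question is whether the weight functions can be regular when $F$ is.

At a fixed accuracy the weights can always be mollified, so the question is one of uniformity. *How large must the weights become as $\epsilon\to0$, and for which $E$ can they stay bounded?*

We measure weight functions in $L_1$. A lower bound in this norm is also one in every $L_p$, Hölder and Sobolev norm. Moreover, no positive result can hold in $L_p$ with $p>1$, even for $F[f]=f(0)$ on the Lipschitz ball of a cube, since it would make point evaluation Lipschitz in $L_{p'}$.

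In finite dimensions, every smooth function on a ball can be approximated with bounded weights (Barron, 1993). In infinite dimensions, holomorphy is the standard hypothesis under which operators are approximated efficiently, and it yields bounded Barron norms for certain solution operators (Cao et al., 2026). One might expect it to give bounded weights in general.

**Our Contributions.** We show that it does not, and we find the exact exponent of growth. Let $M=\epsilon^{-D+o(1)}$ be the number of input units in an $\epsilon$-cover of $K$. For holomorphic operators on Lipschitz inputs, the necessary and sufficient weight is $\max\{1,\epsilon\sqrt M\}$, up to a factor $\epsilon^{o(1)}$. We also find the exponent for each polynomial degree. We then turn to general input sets. Bounded weights for all quadratic functionals, at any depth, force a symmetric convex $E$ with dense span into a ball of a reproducing kernel Hilbert space (RKHS) with bounded kernel. Conversely, if the kernel is Hölder continuous, three layers approximate every holomorphic operator with bounded weights.

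## 2 Preliminaries

Throughout, $K\subset\mathbb R^d$ is infinite and compact, $K'$ is a compact metric space, and $E\subset C(K)$ is compact. An operator is a *functional* if $K'$ is a point. Let $S_j$ be a largest $2^{-j}$-separated subset of $K$, and let $M_j=|S_j|$. The upper box dimension of $K$ is $D=\limsup_j j^{-1}\log_2M_j$. For $0<s\le1$ put
$$\mathcal L^s(K)=\{f:\ \|f\|_\infty\le1,\ |f(u)-f(v)|\le|u-v|^s\}.$$

**Definition 1 (Networks and Their Weight).** A *layer* between compact metric spaces $X,Y$ is an affine map $T:C(X)\to C(Y)$,
$$T[f](v)=\int f\,dW_v+b(v),$$
where the measures $W_v$ depend weak\* continuously on $v$. Put $\|T\|=\sup_v\|W_v\|_{TV}$. An *$L$-layer network* is $G=T_L\circ g\circ\cdots\circ g\circ T_1$, where $g:\mathbb R\to\mathbb R$ is 1-Lipschitz and acts pointwise. Its *weight* is $\|G\|=\prod_\ell\|T_\ell\|$.

Let $w^*_L(F,\epsilon)$ be the infimum of $\|G\|$ over all such networks, with any $g$, that satisfy $\sup_{f\in E}\|G[f]-F[f]\|_\infty\le\epsilon$. Let $w_L(F,\epsilon)\ge w_L^*(F,\epsilon)$ be the same infimum over ReLU networks that have finitely many hidden units and read finitely many values of $f$.

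When $W_v$ has a density, $\|W_v\|_{TV}$ is the $L_1$ norm of that weight function. Taking $X$ or $Y$ finite gives the functional, basis and fully connected layers of Guss and Salakhutdinov. Biases may have any size.

Our lower bounds concern $w^*_L$ and our upper bounds concern $w_L$. On a cube, the upper bounds also hold for layers with densities. To see this, replace point values by local averages, and spread each hidden unit over a ball of hidden indices using a partition of unity. Neither step increases the weight.

**Definition 2 (Regular Operators).** An *$m$-homogeneous polynomial* is a map $P(f)=A(f,\dots,f)$ with $A$ bounded, symmetric and $m$-linear on $C(K)$. We set $\|P\|=\|A\|$. A polynomial of degree at most $m$ is a sum of such maps of degrees $0,\dots,m$. An operator $F:E\to C(K')$ is *holomorphic* if it extends to a bounded holomorphic map from a neighborhood of $E$ in $C(K;\mathbb C)$ into $C(K';\mathbb C)$.

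## 3 Main Results

In the first two theorems,
$$E=\mathcal L^s(K),\qquad \beta=\max\Big\{\frac D{2s}-1,\ 0\Big\}.$$
The *exponent* of a function $w(\epsilon)\ge0$ is $\limsup_{\epsilon\to0}\log(1+w(\epsilon))/\log(1/\epsilon)$.

**Theorem 3.** *There are $m$-homogeneous polynomial functionals $P_m$, $m\ge2$, and an entire functional $F$, bounded on bounded sets, such that for every $L\ge2$*
$$w_L^*(P_m,\cdot)\ \text{has exponent}\ \Big(1-\frac1m\Big)\beta,\qquad w_L^*(F,\cdot)\ \text{has exponent}\ \beta .$$
*If the upper limit defining $D$ is a limit, so are those defining these exponents.*

No operator in these classes is worse, even for two layers.

**Theorem 4.** *For every holomorphic $F:E\to C(K')$, the exponent of $w_2(F,\cdot)$ is at most $\beta$. It is at most $(1-1/m)\beta$ if $F$ is a polynomial of degree at most $m$, where $m\ge2$. If $D<2s$, then $w_2(F,\epsilon)$ is bounded in $\epsilon$.*

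### 3.1 Bounded Weights on General Input Sets

A *feature map* for $E$ is a map $\varphi$ from $K$ to a Hilbert space such that each $f\in E$ equals $\langle z,\varphi(\cdot)\rangle$ for some $\|z\|\le1$. Equivalently, $E$ lies in the unit ball of the RKHS with kernel $\langle\varphi(u),\varphi(v)\rangle$.

**Theorem 5.** *Let $E$ be convex and symmetric, with dense span in $C(K)$. Suppose that each 2-homogeneous polynomial functional $P$ satisfies $\sup_\epsilon\inf_Lw_L^*(P,\epsilon)<\infty$. Then $E$ has a bounded feature map.*

Here the depth and the activation may vary with $\epsilon$. A slightly stronger condition on the feature map is sufficient for all holomorphic operators.

**Theorem 6.** *If $E$ has a Hölder continuous feature map, then $\sup_\epsilon w_3(F,\epsilon)<\infty$ for every holomorphic $F:E\to C(K')$.*

For the Lipschitz class considered by Guss and Salakhutdinov we obtain three regimes.

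**Corollary 7.** *Let $E=\mathcal L^1([0,1]^d)$.*

1. *If $d=1$, two layers approximate every holomorphic operator with bounded weight.*
2. *If $d=2$, weight $\epsilon^{-o(1)}$ suffices, but some quadratic functional cannot be approximated with bounded weight, even at unbounded depth.*
3. *If $d\ge3$, weight $\epsilon^{-(d-2)/2+o(1)}$ suffices, and some entire functional requires it at every fixed depth.*

## 4 Related Work

Spaces of operators with finite two layer norm were developed by Korolev (2022), Yang and Shi (2026) and Sonoda et al. (2026), who derive approximation rates from membership. Yang and Shi also identify the linear members of their Hilbert-valued space. The closest positive result is that of Cao et al. (2026). They bound the spectral Barron norms of elliptic solution operators, measured in the parameters $y$, on sets $\{\sum b_jy_j\psi_j:|y_j|\le1\}$ with $b\in\ell_1$. Herrmann, Schwab and Zech (2024) bound the number of parameters for holomorphic operators, and Lanthaler and Stuart (2023) bound it from below for finitely differentiable ones. We know of no earlier determination of the growth of weights for polynomial or holomorphic operators.

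In finite dimensions, E and Wojtowytsch (2020) and Jiao, Wang and Yang (2023) obtain lower bounds for finitely smooth targets from Rademacher complexity. Theorem 3 uses the same principle. In that setting, extra depth can greatly reduce the norm required (Parkinson et al., 2024), whereas here it leaves the worst case exponent unchanged. Schölpple and Steinwart (2024) study which smoothness classes lie in an RKHS with bounded kernel, and the threshold $d/2$ appears in their work. Theorems 5 and 6 connect that question to networks.

Several of our tools are classical. Polynomials with random signs on Steiner systems go back to Dixon (1976), and Lemma 11 is a variant of an estimate of Galicer, Muro and Sevilla-Peris (2018). Inequality (6) is Littlewood's mixed norm argument, in the multilinear form of Bohnenblust and Hille (1931). Splitting a holomorphic map into finitely many variables and a small tail follows Cohen, DeVore and Schwab (2011). Bounding matrix chaos by its flattenings is due to Haagerup and Pisier (1993).

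## 5 Proofs

The upper bounds come from expanding an operator into products of simple features and bounding the weight of each product. For Theorem 3, we show that polynomials of small norm fit random signs on about $M_j^{m-1}$ inputs, which networks of small weight cannot do. Theorem 5 rests on the fact that a network is Lipschitz for an $L_1$ norm.

**Notation.** Write $|\Phi|_E=\sup_E|\Phi|$. Constants $C$ do not depend on $m,j,J$ or $\epsilon$ unless this is indicated. We use the inequalities of Dudley and Sudakov as in Ledoux and Talagrand (1991).

Let $X=\langle\tau,\xi_1\otimes\cdots\otimes\xi_a\rangle$, where the $\xi_i$ are independent vectors of standard Gaussians or of random signs. Then $\mathbb EX^4\le3^a\|\tau\|_2^4$, and Hölder's inequality gives Khintchine's inequality in the form
$$\|\tau\|_2\le3^{a/2}\,\mathbb E|X|.\tag{1}$$

### 5.1 Products and Sample Expansions

Choose a partition of unity $(\psi_{j,u})_{u\in S_j}$ subordinate to the open balls of radius $2^{-j}$ about the points of $S_j$. Put $\Pi_jf=\sum_uf(u)\psi_{j,u}$. Then $\|\Pi_j\|=1$, and $\Pi_jf\to f$ uniformly over $f\in E$.

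For $\Phi\in C(E)$ let $w_L(\Phi)=\sup_\epsilon w_L(\Phi,\epsilon)\in[0,\infty]$. A ReLU network can be rescaled so that every layer but the last has norm at most one. Running such networks in parallel shows that $w_L$ is a seminorm. It is lower semicontinuous by definition, so the triangle inequality extends to series and integrals. A linear functional $\ell$ has $w_1(\ell)\le\|\ell\|$, because $\ell\circ\Pi_j\to\ell$ uniformly on $E$.

It suffices to prove upper bounds for the functionals $F_v(f)=F[f](v)$, uniformly in $v\in K'$. Indeed, $F[E]$ is equicontinuous, so $F$ is uniformly close to $\sum_iF_{v_i}\chi_i$ for a fine partition of unity $(\chi_i)$ on $K'$. Combining the scalar networks in this way costs only the largest of their weights.

Let $\phi\in C^2(\mathbb R)$, $h\in C(E)$ and $r=|h|_E$. On $[-r,r]$ we have
$$\phi(t)=\phi(-r)+\phi'(-r)(t+r)_++\int_{-r}^r\phi''(b)(t-b)_+\,db.$$
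Hence
$$w_{L+1}(\phi\circ h)\le\Big(|\phi'(-r)|+\int_{-r}^r|\phi''|\Big)\,w_L(h).\tag{2}$$
For $L\ge2$, let $[\cdot]_L$ be the gauge of the closed convex hull in $C(E)$ of the functions
$$\frac{\cos(h+b)}{(1+|h|_E)(1+w_{L-1}(h))},\qquad b\in\mathbb R,\quad w_{L-1}(h)<\infty.$$
This is also a lower semicontinuous seminorm. We have $|\Phi|_E\le[\Phi]_L$, and (2) gives $w_L(\Phi)\le2[\Phi]_L$.

**Lemma 8 (Products).** *(a) For a linear functional $\ell$, we have $[\Phi\cos(\ell+b)]_L\le C(1+\|\ell\|)^2[\Phi]_L$.*

*(b) If $|h_i|_E\le1$ and $\phi_i\in C^4[-1,1]$, then*
$$\Big[\prod_{i=1}^m\phi_i(h_i)\Big]_L\le C^m\Big(1+\sum_iw_{L-1}(h_i)\Big)\prod_i\|\phi_i\|_{C^4}.$$

*Proof.* Part (a) follows from the formula for a product of two cosines, since $w_{L-1}(\ell)\le\|\ell\|$ and $|\ell|_E\le C\|\ell\|$.

For (b), extend each $\phi_i$ to a $2\pi$-periodic function with Fourier coefficients at most $C\|\phi_i\|_{C^4}(1+|n|)^{-4}$. Multiply the series and take real parts. For $h=\sum n_ih_i$,
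$$(1+|h|_E)(1+w_{L-1}(h))\le\Big(1+\sum_iw_{L-1}(h_i)\Big)\prod_i(1+|n_i|)^2.$$
Summing over $(n_i)$ gives the claim. ∎

**Lemma 9 (Reduction to Polynomials).** *Let $F$ be holomorphic. There is $R>0$ such that, for all large $J$, all $v\in K'$ and all $f\in E$,*
$$F_v(f)=\sum_{m\ge0}\sum_k\cos(\ell_k(f)+b_k)\,P_{m,k}(f-\Pi_Jf),\qquad\sum_k(1+\|\ell_k\|)^2\|P_{m,k}\|\le C_JR^{-m}.$$
*Here $\ell_k$ is linear, $P_{m,k}$ is $m$-homogeneous, and $C_J$ does not depend on $v$. If $F$ is a polynomial, no $m$ above its degree occurs.*

*Proof.* Let $F$ be bounded and holomorphic within distance $3r$ of $E$. For $y$ within $2r$ of $E$, the $m$-th Taylor form $A_m(y)$ of $F_v$ is holomorphic in $y$. By Cauchy's estimate and polarization, its norm is at most $C(e/r)^m$. Put $R=r/e$, and take $J$ so large that $\|f-\Pi_Jf\|_\infty\le R/2$ on $E$.

Write $\Pi_Jf=\iota x(f)$, where $x(f)\in\mathbb R^{M_J}$ is the vector of samples. On the open set $U=\{x:\operatorname{dist}(\iota x,E)<r\}$, Cauchy's estimate bounds the derivatives of $A_m(\iota x)$ of order at most $M_J+3$ by $C_JR^{-m}$. Multiply by a smooth cutoff that is compactly supported in $U$ and equals one on $x(E)$. Expand the result in a Fourier series on a large cube. The coefficient at frequency $\omega$ has norm at most $C_JR^{-m}(1+|\omega|)^{-M_J-3}$.

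Now substitute these series into the Taylor expansion of $F_v$ at $\Pi_Jf$ and take real parts. ∎

For large $J$, the terms with $m\le1$ satisfy $[P(f-\Pi_Jf)]_L\le C\|P\|$ by Lemma 8. For $m\ge2$ we use the following identity. Let a sequence $(y_j)$ start at $0$ and converge to $h$, and put $y_{j,t}=(1-t)y_{j-1}+ty_j$. Then
$$P(h)=m(m-1)\sum_j\int_0^1A(y_{j,t},\dots,y_{j,t},\ y_j-y_{j-1},\ h-y_{j,t})\,dt.\tag{3}$$
To prove it, differentiate $P(y)+mA(y,\dots,y,h-y)$ along the polygonal path through the $y_j$.

### 5.2 Three Probabilistic Estimates

The following lemmas are proved in Appendix A. The letter $\sigma$ denotes independent uniform signs.

**Lemma 10 (Networks and Random Signs).** *Fix $n$ functions in $C(K)$, bounded by $\delta$, no two of which are nonzero at the same point. Let $f_1,\dots,f_N$ be combinations of them with coefficients $\pm1$. Then*
$$\mathbb E\sup_G\Big|\sum_i\sigma_i(G[f_i]-G[0])\Big|\le C^L\delta\sqrt{N\log2n}\,(\log2N)^{L-1},$$
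*where $G$ ranges over all scalar $L$-layer networks of weight at most one, with any 1-Lipschitz activation.*

**Lemma 11 (Random Forms).** *Let $n=2^k$ and $Z=\{\mathbf a\in(\mathbb F_2^k)^m:a_1+\dots+a_m=0\}$. The $m$-linear form $\sum_{\mathbf a\in Z}\sigma_{\mathbf a}x_1(a_1)\cdots x_m(a_m)$ on Euclidean $\mathbb R^n$ has expected norm at most $C_m(\log2n)^{(m+1)/2}$.*

Multilinear forms on $C(K)$, such as $\int f_1f_2f_3$, need not be bounded on any $L_2(\mu)$. The last lemma is a substitute for such a bound.

**Lemma 12 (A Common Measure).** *Let $\mathcal H\subset C(K)$ be a Hilbert space such that $\mathbb E\|\xi\|_\infty\le\Gamma$ for the standard Gaussian vector $\xi$ of every finite dimensional subspace. Let $A$ be a bounded symmetric $m$-linear form on $C(K)$, and let $r=m-2\ge0$. There are a probability measure $\mu$ of full support on $K$ and bounded operators $Q(z_1,\dots,z_r)$ on $L_2(\mu)$, for $z_i\in\mathcal H$, such that*
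$$A(z_1,\dots,z_r,f,h)=\langle f,Q(z_1,\dots,z_r)h\rangle_\mu.$$
*Moreover, let $V\subset\mathcal H$ have dimension $N$, let $p$ be the $L_2(\mu)$-orthogonal projection onto $V$, and let $\xi_i$ be independent standard Gaussians in $(V,\|\cdot\|_{\mathcal H})$. Then for every integer $q\ge1$,*
$$\big(\mathbb E\|pQ(\xi_1,\dots,\xi_r)\|^{2q}\big)^{1/(2q)}\le C^mq^{r/2}\,\Gamma^rN^{1/(2q)}\|A\|.$$

### 5.3 Proof of Main Results

**Proof of Theorem 4.** For $j\ge2$ put
$$\Delta_jf=\Pi_jf-\Pi_{j-1}f=\sum_{u\in S_j,\ u'\in S_{j-1}}(f(u)-f(u'))\,\psi_{j,u}\psi_{j-1,u'}.$$
Only pairs with $|u-u'|\le3\cdot2^{-j}$ contribute, and each $u$ lies in at most $C$ such pairs. Thus $\Delta_jf=\sum_{a\in I_j}\ell_a(f)\chi_a$, where $(\chi_a)$ is a partition of unity and
$$|I_j|\le CM_j,\qquad\|\ell_a\|\le2,\qquad|\ell_a|_E\le3\cdot2^{-js}.$$

Let $P$ be $m$-homogeneous with $m\ge2$, and apply (3) with $y_j=\Pi_jf-\Pi_Jf$ for $j\ge J$. This gives $P(f-\Pi_Jf)=\sum_{\mathbf j}P_{\mathbf j}(f)$, summed over $\mathbf j=(j_1,\dots,j_{m-1})$ with $J<j_i\le j:=j_{m-1}$. Here
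$$P_{\mathbf j}(f)=m(m-1)\int_0^1t^{e}A\big(\Delta_{j_1}f,\dots,\Delta_{j_{m-1}}f,\ f-\Pi_{j-1}f-t\Delta_jf\big)\,dt,\tag{4}$$
and $e$ counts the $i\le m-2$ with $j_i=j$. The last argument has norm at most $2\cdot2^{-js}$ on $E$, and at most $2\|f\|_\infty$ everywhere. Put $\delta_{\mathbf j}=2^{-s(j_1+\dots+j_{m-1})}$. Since $j$ is the largest index,
$$|P_{\mathbf j}|_E\le C^m\|P\|\,\delta_{\mathbf j}2^{-js}\le C^m\|P\|\,\delta_{\mathbf j}^{m/(m-1)}.\tag{5}$$

To bound the weight, expand the first $m-1$ arguments in (4). For $\mathbf a\in\prod_iI_{j_i}$, let $\nu_{\mathbf a}$ be the measure representing $A(\chi_{a_1},\dots,\chi_{a_{m-1}},\cdot)$. The corresponding term is
$$\ell_{a_1}(f)\cdots\ell_{a_{m-1}}(f)\int(f-\Pi_{j-1}f-t\Delta_jf)\,d\nu_{\mathbf a}.$$
Dividing each factor by its bound on $E$ leaves a linear functional of norm at most $2^{js}$. By Lemma 8(b), the seminorm $[\cdot]_2$ of the term is at most $C^m\delta_{\mathbf j}\|\nu_{\mathbf a}\|$.

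Apply Cauchy–Schwarz and (1) pointwise to the densities of the $\nu_{\mathbf a}$ with respect to a common measure, and integrate. Since $\|\sum_a\sigma_a\chi_a\|_\infty\le1$, we get
$$\begin{aligned}\sum_{\mathbf a}\|\nu_{\mathbf a}\|&\le\prod_i\sqrt{3|I_{j_i}|}\ \ \mathbb E\Big\|A\Big(\sum_a\sigma^1_a\chi_a,\dots,\sum_a\sigma^{m-1}_a\chi_a,\ \cdot\Big)\Big\|\\&\le C^m\|P\|\prod_i\sqrt{M_{j_i}}.\end{aligned}\tag{6}$$
Fix $D'>D$ and put $\beta'=D'/(2s)-1$. As $M_j\le C2^{jD'}$,
$$[P_{\mathbf j}]_2\le C^m\|P\|\,\delta_{\mathbf j}^{-\beta'}.\tag{7}$$

Fix $\eta\in(0,1)$ with $\beta'+\eta\ge0$. We have $\sum_{\mathbf j}\delta_{\mathbf j}^\eta\le(\sum_{j>J}2^{-s\eta j})^{m-1}$, so we can choose $J$ such that
$$\sum_{m\ge2}(C/R)^m\sum_{\mathbf j}\delta_{\mathbf j}^\eta<\infty.$$
Expand each polynomial in Lemma 9 as above. Given $\lambda\in(0,1)$, discard the terms with $\delta_{\mathbf j}<\lambda$, and call the result $\Phi$. Let $\alpha=m_0/(m_0-1)$ if $F$ is a polynomial of degree at most $m_0$, and let $\alpha=1$ otherwise. Then (5), (7) and Lemma 8(a) give
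$$|F_v-\Phi|_E\le C_J\lambda^{\alpha-\eta},\qquad w_2(\Phi)\le C_J\lambda^{-\beta'-\eta}.$$

If $D\ge2s$, letting $D'\downarrow D$ and $\eta\downarrow0$ shows that the exponent is at most $\beta/\alpha$. If $D<2s$, taking $D'<2s$ and $\eta=-\beta'$ gives bounded weight. ∎

**Proof of Theorem 3.** For each $m\ge2$ and $j\ge1$ with $M_j\ge m$, let $n=2^k$ be the largest power of two with $mn\le M_j$. Label $mn$ points of $S_j$ as $u_{i,x}$, with $1\le i\le m$ and $x\in\mathbb F_2^k$. With $Z$ as in Lemma 11, define
$$\hat f_i(a)=\frac1n\sum_x(-1)^{a\cdot x}f(u_{i,x}),\qquad U_{m,j}(f)=\sum_{\mathbf a\in Z}\sigma_{\mathbf a}\prod_{i=1}^m\hat f_i(a_i).$$
Use independent signs for different pairs $(m,j)$.

By Parseval's identity, $\|\hat f_i\|_2\le\|f\|_\infty$. Since $\log2n\le Cj$, Lemma 11 gives $\mathbb E\|U_{m,j}\|\le B_mj^m$ for some constant $B_m>0$. Put
$$P_m=\sum_jj^{-m-2}U_{m,j},\qquad F=\sum_{m\ge2}\frac{P_m}{m!\,B_m}.$$
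For every $R$, the sum $\sum_{m,j}R^mj^{-m-2}\|U_{m,j}\|/(m!B_m)$ has finite expectation. So, almost surely, each $P_m$ is a polynomial and $F$ is entire and bounded on bounded sets.

Fix $m$ and $L$, and allow constants to depend on them. Let $\delta=2^{-js}/2$. For each of the $N=n^{m-1}$ elements $\mathbf a\in Z$, put
$$f_{\mathbf a}(u)=\sum_{i,x}(-1)^{a_i\cdot x}\big(\delta-|u-u_{i,x}|^s\big)_+.$$
The centers are $2\delta$-separated in the metric $|u-v|^s$. Hence no two bumps are nonzero at the same point, and $f_{\mathbf a}\in E$. Orthogonality of characters gives $U_{m,j}(f_{\mathbf a})=\sigma_{\mathbf a}\delta^m$.

Let $\Phi$ be $P_m$ or $F$. Write $\Phi=cj^{-m-2}U_{m,j}+\Phi'$, where $c>0$ does not depend on $j$ and $\Phi'$ is independent of the signs in $U_{m,j}$. We have $\mathbb E\max_{\mathbf a}|\Phi'(f_{\mathbf a})|\le C\delta$, and therefore $\mathbb E|\sum\sigma_{\mathbf a}\Phi'(f_{\mathbf a})|\le C\delta\sqrt N$. Combine this with Lemma 10, Markov's inequality and the Borel–Cantelli lemma. Almost surely, for all large $j$,
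$$\Big|\sum_{\mathbf a}\sigma_{\mathbf a}\Phi'(f_{\mathbf a})\Big|+\sup_{\|G\|\le1}\Big|\sum_{\mathbf a}\sigma_{\mathbf a}(G[f_{\mathbf a}]-G[0])\Big|\le j^{L+2}\delta\sqrt N.\tag{8}$$
Fix signs for which this holds for all of the countably many choices of $m$, $L$ and $\Phi$.

Let $\epsilon_j=cj^{-m-2}\delta^m/4$, and let $G$ approximate $\Phi$ within $\epsilon_j$ on $E$. Since $\Phi(0)=0$,
$$\sum_{\mathbf a}\sigma_{\mathbf a}(G[f_{\mathbf a}]-G[0])\ge4N\epsilon_j+\sum_{\mathbf a}\sigma_{\mathbf a}\Phi'(f_{\mathbf a})-2N\epsilon_j.$$
Rescaling the last layer and using (8), we obtain $2N\epsilon_j\le(1+\|G\|)j^{L+2}\delta\sqrt N$. As $n>M_j/(2m)$,
$$1+w_L^*(\Phi,\epsilon_j)\ge c'j^{-m-L-4}\big(2^{-js}\sqrt{M_j}\big)^{m-1}.$$

Now $\log_2(1/\epsilon_j)=msj+O(\log j)$, so the exponent is at least $(1-1/m)\beta$. For $F$ this holds for every $m$, which gives $\beta$. If $j^{-1}\log_2M_j$ converges, monotonicity in $\epsilon$ gives the same bounds for the lower limits. Theorem 4 supplies the matching upper bounds. ∎

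**Proof of Theorem 5.** Let $T$ be a layer and $\rho$ a positive measure on its output indices. The measure $\rho'=\int|W_v|\,d\rho(v)$ has mass at most $\|T\|\|\rho\|$, and $\int|Tf-Th|\,d\rho\le\int|f-h|\,d\rho'$. Applying $g$ does not increase these integrals. Hence every scalar network satisfies
$$|G[f]-G[h]|\le\int|f-h|\,d\rho$$
for some positive measure $\rho$ on $K$ of mass at most $\|G\|$.

By the hypothesis and weak\* compactness, each $P(f)=A(f,f)$ satisfies such an inequality on $E$. Evaluating it at $(f\pm h)/2$ gives $|A(f,h)|\le\int|h|\,d\rho$ for $f,h\in E$. Since $\bigcup_{t>0}tE$ is dense, this extends to all $h\in C(K)$.

The least possible mass of $\rho$ in the last inequality is a finite, lower semicontinuous seminorm on the Banach space of symmetric bilinear forms. By Baire's theorem, it is at most $B\|A\|$ for some $B$.

Fix a finite $U\subset K$ and functionals $a_1,\dots,a_n$ supported on $U$. Choose distinct points $v_i\notin U$ and put
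$$A(f,h)=\sum_i\big(a_i(f)h(v_i)+a_i(h)f(v_i)\big).$$
Letting $h$ be a shrinking bump at $v_i$ shows that $\rho(\{v_i\})\ge|a_i|_E$. Therefore
$$\sum_i|a_i|_E\le2B\max_{\xi\in[-1,1]^U}\sum_i|a_i(\xi)|.$$
This holds for all finite families $(a_i)$. By Pietsch's domination theorem (Diestel, Jarchow and Tonge, 1995, Theorem 2.12), there is then a random $\xi\in[-1,1]^U$ with $|a|_E\le2B\,\mathbb E|a(\xi)|$ for every $a$ supported on $U$.

The kernel $k_U(u,v)=4B^2\,\mathbb E\xi_u\xi_v$ is bounded by $4B^2$, and $k_U-f\otimes f$ is positive semidefinite on $U$ for all $f\in E$. By Tychonoff's theorem, these kernels have a cluster point $k$ as $U$ increases, and $k$ has the same properties on $K$. Let $\varphi(u)=k(u,\cdot)$ in the RKHS of $k$. For $f\in E$ and all finite sums, $|\sum a_uf(u)|\le\|\sum a_u\varphi(u)\|$. The Riesz representation theorem now shows that $\varphi$ is a bounded feature map for $E$. ∎

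**Proof of Theorem 6.** Let $\varphi$ be a $\theta$-Hölder feature map and put $Sz=\langle z,\varphi(\cdot)\rangle$. Then $\|(I-\Pi_j)S\|\le C2^{-j\theta}$. Let $\mathcal H$ be the range of $(I-\Pi_J)S$ with its quotient Hilbert norm. For $f\in E$, the function $h=f-\Pi_Jf$ lies in the unit ball of $\mathcal H$.

For large $J$, the inclusion $\mathcal H\to C(K)$ has norm at most one. Comparison with $(\Pi_j-\Pi_J)S$ shows that it is within $C_Jn^{-\theta/d}$ of an operator of rank at most $n$. Dudley's inequality, applied to increments over $|u-v|\le2^{-J}$, shows that Lemma 12 applies with $\Gamma=\Gamma_J=C\sqrt J\,2^{-J\theta}$.

We will prove that every $m$-homogeneous $P$ with $m\ge2$ satisfies
$$[P(h)]_3\le C_JC^m\Gamma_J^{m-2}\|P\|.\tag{9}$$
Since $\Gamma_J\to0$, Lemmas 9 and 8(a) then give the theorem.

*Step 1: Spectral projections.* Take $\mu$ and $Q$ from Lemma 12. Let $V_j$ be spanned by the singular vectors of the injection $\mathcal H\to L_2(\mu)$ with singular value greater than $2^{-j}$, so that $V_0=\{0\}$.

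An operator from $\mathcal H$ to $C(K)$ of norm $t$ has Hilbert–Schmidt norm at most $t$ into $L_2(\mu)$. Thus $N_j=\dim V_j$ is at most $n+C_J4^jn^{-2\theta/d}$ for every $n\ge1$. Optimizing gives
$$N_j\le C_J2^{\kappa j},\qquad\kappa=\frac2{1+2\theta/d}<2.$$
The orthogonal projection $p_j$ onto $V_j$ in $L_2(\mu)$ restricts to the orthogonal projection in $\mathcal H$. We apply (3) with $y_j=p_jh$.

*Step 2: Two layer features.* Let $\Psi(t)=\int_0^te^{-u^2/2}\,du$. If $\xi$ is a standard Gaussian vector in a Euclidean space, then
$$\nu(y):=(1+\|y\|^2)^{-1/2}=\mathbb E\,\Psi'(\langle\xi,y\rangle),\qquad y=\frac{\mathbb E[\xi\,\Psi(\langle\xi,y\rangle)]}{\nu(y)}.\tag{10}$$
The second identity is Gaussian integration by parts. Both $\Psi$ and $\Psi'$ have bounded first and integrable second derivatives. Suppose that the space has dimension $N$, and that $y$ is linear in $f$ with $\|y\|\le B\|f\|_\infty$. Then (2) gives
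$$w_2(\nu(y))\le CB\sqrt N,\qquad w_2\big(\Psi(\langle\xi,y\rangle)\big)\le CB\|\xi\|.\tag{11}$$

*Step 3: One term of (3).* Fix $j,t$ with $N_j\ge1$, and write $y=y_{j,t}$ and $x=y_j-y_{j-1}$. Let $Q=Q(\xi_1,\dots,\xi_{m-2})$, with the $\xi_i$ independent standard Gaussians in $(V_j,\|\cdot\|_{\mathcal H})$. Put
$$\lambda=\|p_jQ\|,\qquad z_\pm=2^{j-2}\big(x\pm\lambda^{-1}p_jQ(h-y)\big)\in V_j,$$
omitting the second summand if $\lambda=0$. Measure $y$ in $\mathcal H$ and $z_\pm$ in $L_2(\mu)$.

For $f\in E$ we have $\|x\|_\mu,\|h-y\|_\mu\le2^{1-j}$, so $y$, $z_+$ and $z_-$ have norm at most one. For arbitrary $f\in C(K)$, their norms are at most $2^{j+1}\|f\|_\infty$. By (10) and polarization,
$$A(y,\dots,y,x,h-y)=4^{1-j}\,\mathbb E\Big[\lambda\big(\nu(z_+)^{-2}-\nu(z_-)^{-2}\big)\prod_{i=1}^{m-2}\frac{\Psi(\langle\xi_i,y\rangle_{\mathcal H})}{\nu(y)}\Big].$$

On $E$ each $\nu$ lies in $[2^{-1/2},1]$, and $|\Psi|\le2$. So Lemma 8(b) applies, with smooth extensions of $t^{-1}$ and $t^{-2}$ from that interval. By (11), Cauchy–Schwarz and Lemma 12, the seminorm $[\cdot]_3$ of this term is at most
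$$C^m2^{-j}\,\mathbb E\Big[\lambda\Big(\sqrt{N_j}+\sum_i\|\xi_i\|_{\mathcal H}\Big)\Big]\le(C\sqrt q)^m\,\Gamma_J^{m-2}\|P\|\,2^{-j}N_j^{1/2+1/(2q)}.$$
Choose $q$, depending only on $\theta/d$, with $\kappa(1/2+1/(2q))<1$. Summing over $j$ gives (9). ∎

**Proof of Corollary 7.** Only the negative statement for $d=2$ does not follow from Theorems 3 and 4.

Suppose that $E$ has a feature map bounded by $B$, and let $f_i=\langle z_i,\varphi\rangle$ be finitely many $L_2$-orthogonal nonzero members of $E$. An orthonormal basis of the span of the $z_i$ yields continuous functions $e_a$ with $\sum_ae_a(u)^2\le B^2$. Cauchy–Schwarz and Bessel's inequality give
$$\sum_i\|f_i\|_2^2\le\sum_i\sum_a\Big\langle e_a,\frac{f_i}{\|f_i\|_2}\Big\rangle^2\le B^2.$$
However, $E$ contains the orthogonal functions $c|k|^{-1}\cos(\pi k_1u_1)\cos(\pi k_2u_2)$ for $k_1,k_2\ge1$, and $\sum_k|k|^{-2}=\infty$. So $E$ has no bounded feature map, and Theorem 5 gives the required quadratic functional. ∎

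## 6 Conclusion

For holomorphic operators on Lipschitz inputs, universal approximation holds with bounded weights when the domain has dimension below two. Above dimension two, the worst case weight grows like the error times the square root of the number of input units. No fixed number of additional layers improves this exponent.

Three questions remain open here. We have not determined the rate of divergence in dimension two. Theorems 5 and 6 leave a gap between bounded and Hölder continuous feature maps. Finally, our lower bounds require a Lipschitz activation, whereas universality holds for every continuous nonpolynomial one.

## Appendix A. Proofs of Technical Lemmas

### A.1 Proof of Lemma 10

Let $X_L\subset[-1,1]^N$ consist of the vectors $\big((G[f_i]-G[0])/\delta\big)_i$, and put $\gamma_L=\mathbb E\sup_{x\in X_L}|\langle\xi,x\rangle|$ with $\xi$ standard Gaussian. The average over signs is at most $\sqrt{\pi/2}$ times the Gaussian average, so it suffices to bound $\gamma_L$. For one layer,
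$$\gamma_1\le\delta^{-1}\,\mathbb E\Big\|\sum_i\xi_if_i\Big\|_\infty\le C\sqrt{N\log2n}.$$

Let $Y_L$ consist of the vectors $(\phi(x_i))_i$, where $x\in X_L$ and $\phi$ is 1-Lipschitz on $[-1,1]$ with $\phi(0)=0$. Then $X_{L+1}$ lies in the closed absolutely convex hull of $Y_L$. Indeed, suppose that the first $L$ layers have weight $B>0$ and that one of their output units takes the value $b$ at $f=0$. For that unit use
$$\phi(t)=\frac{g(b+B\delta t)-g(b)}{B\delta},$$
and note that the last layer has norm at most $1/B$. If $B=0$, the network is constant.

Sudakov's inequality bounds Euclidean covering numbers by $\sqrt{\log\mathcal N(X_L,r)}\le C\gamma_L/r$. The functions $\phi$ have a uniform $\eta$-net of size $e^{C/\eta}$. Hence
$$\sqrt{\log\mathcal N(Y_L,r)}\le C\gamma_L/r+C(\sqrt N/r)^{1/2}.$$
Dudley's inequality, truncated at $r=1$, gives
$$\gamma_{L+1}\le C\sqrt N+C\int_1^{\sqrt N}\sqrt{\log\mathcal N(Y_L,r)}\,dr\le C\sqrt N+C\gamma_L\log2N.$$
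The lemma follows by induction. ∎

### A.2 Proof of Lemma 11

Call a vector *flat* if, for some $l$, it has $l$ entries equal to $\pm l^{-1/2}$ and all others zero. Let $x$ be a unit vector with sorted absolute entries $x_1^*\ge\dots\ge x_n^*$. It is a nonnegative combination of flat vectors with total coefficient
$$\sum_lx_l^*\big(\sqrt l-\sqrt{l-1}\big)\le\sqrt{1+\log n}.$$
So it suffices to bound the expected maximum of the form over flat vectors by $C_m\sqrt{\log2n}$.

Consider $m$ flat vectors whose largest support has size $l$. Any $m-1$ coordinates of $\mathbf a\in Z$ determine the remaining one. The squared coefficients of the signs therefore sum to at most $1/l$. There are at most $(2n+1)^{ml}$ such tuples of flat vectors. By Hoeffding's inequality, the maximum exceeds $t$ with probability at most
$$2\sum_{l\ge1}\big((2n+1)^me^{-t^2/2}\big)^l.$$
Integrating the smaller of this bound and one over $t$ proves the claim. ∎

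### A.3 Proof of Lemma 12

*Step 1: Vector-valued forms.* For $0\le a\le r$, define a bilinear form on elementary tensors by
$$B_a(f\otimes z_1\otimes\cdots\otimes z_a,\ h\otimes z_{a+1}\otimes\cdots\otimes z_r)=A(z_1,\dots,z_r,f,h).$$
We claim that $B_a$ has norm at most $3^{r/2}\Gamma^r\|A\|$ on $C(K;\mathcal H^{\otimes a})\times C(K;\mathcal H^{\otimes(r-a)})$, where tensor powers carry their Hilbert norms.

By density, it suffices to take a finite dimensional $V\subset\mathcal H$ and a first argument $\mathbf f=\sum_i\chi_i\otimes\tau_i$. Here $(\chi_i)$ is a partition of unity and each $\tau_i\in V^{\otimes a}$ has norm at most one. Take the second argument $\mathbf h$ of the same form.

By (1) and the Hahn–Banach theorem, there are functions $\lambda_i(\xi_1,\dots,\xi_a)$ with
$$|\lambda_i|\le3^{a/2},\qquad\mathbb E[\lambda_i\,\xi_1\otimes\cdots\otimes\xi_a]=\tau_i.$$
Put $f_\xi=\sum_i\lambda_i\chi_i$, and construct $h_\xi$ in the same way from $\xi_{a+1},\dots,\xi_r$. By independence, $B_a(\mathbf f,\mathbf h)=\mathbb EA(\xi_1,\dots,\xi_r,f_\xi,h_\xi)$. This proves the claim.

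*Step 2: The measure.* Haagerup (1985) proves that, for every bounded bilinear form $B$ on two C\*-algebras, there are states $\omega_1,\dots,\omega_4$ with
$$|B(x,y)|\le\|B\|\big(\omega_1(x^*x)+\omega_2(xx^*)\big)^{1/2}\big(\omega_3(y^*y)+\omega_4(yy^*)\big)^{1/2}.$$
Complexify $B_a$ and fix unit vectors $e,e'$ in the two tensor powers. Apply the inequality to $B(x,y)=B_a(xe,ye')$, on the algebras of norm continuous operator-valued functions on $K$.

For $x=\mathbf fe^*$, both $x^*x$ and $xx^*$ are at most $\|\mathbf f(\cdot)\|^2I$, and likewise for $y=\mathbf he'^*$. On scalar functions the states are probability measures. Let $\mu$ be the average of all these measures, over all $a$, together with one probability measure of full support. Then
$$|B_a(\mathbf f,\mathbf h)|\le\Sigma\,\|\mathbf f\|_{L_2(\mu)}\|\mathbf h\|_{L_2(\mu)},\qquad\Sigma=C^m\Gamma^r\|A\|.$$

In particular, $Q$ exists and is self-adjoint. Choose an $\mathcal H$-orthonormal basis $(e_i)$ of $V$, and put $Q_I=Q(e_{i_1},\dots,e_{i_r})$. A *flattening* is a block matrix $(Q_I)$ in which some of the $r$ indices label rows and the others label columns. By the last display and the symmetry of $A$, every flattening has norm at most $\Sigma$.

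*Step 3: Moments.* We have $\|pQ\|^{2q}\le\operatorname{tr}\big((pQ^2p)^q\big)$. Apply Wick's formula to each of $\xi_1,\dots,\xi_r$. The expected trace becomes a sum over at most $(2q)^{qr}$ choices of $r$ pairings of $\{1,\dots,2q\}$. Each term is the trace of
$$\sum pQ_{I_1}Q_{I_2}p\cdots pQ_{I_{2q-1}}Q_{I_{2q}}p,$$
where the sum runs over indices that agree as the pairings prescribe.

Read this product from right to left, keeping one tensor factor $V$ for each pair of which exactly one member has been met. Each $Q_{I_t}$ opens some pairs and closes the others. It therefore acts as a flattening tensored with an identity, up to a permutation of tensor factors. The displayed operator is a product of $2q$ such maps and of projections, so its norm is at most $\Sigma^{2q}$. Its rank is at most $N$. Hence
$$\mathbb E\|pQ\|^{2q}\le N(2q)^{qr}\Sigma^{2q},$$
which is the stated bound. ∎
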